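\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of the Covert Capacity Bounds for AWGN Channels under Average Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bounds $\sqrt{\delta/(1-\epsilon)}\le L_{\epsilon,\delta}\le\sqrt{\delta}/(1-\epsilon)$ of Bouette, Luzzi and Bloch on the covert capacity of additive white Gaussian noise channels. Here $\epsilon\in(0,1)$ is the average error probability, $\delta>0$ is the allowed Kullback-Leibler divergence, the receiver and the eavesdropper see the same output, and the key length is unrestricted. Our code is explicit and uses $2n$ key bits at blocklength $n$. A single Gaussian moment controls both its reliability and its covertness. An appendix, which the proof does not use, determines $L_{\epsilon,\delta}$ exactly.
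\end{abstract}

\section{Introduction}

A covert transmission must be decodable by its receiver and yet hard for an eavesdropper to tell from noise. Over an additive white Gaussian noise (AWGN) channel, these demands limit the message to the order of $\sqrt n$ nats in $n$ channel uses~\cite{bash}. For vanishing error probability, the constant in front of $\sqrt n$, called the covert capacity, was studied in~\cite{wwz,bloch} and later for general additive noise in~\cite{blw}.

When a fixed \emph{average} error probability is tolerated, the transmitter can give up on some messages, stay silent for them, and spend more power on the others. Tahmasbi and Bloch~\cite[Appendix A]{tb} observed that this rules out a strong converse, much as an average power constraint does~\cite[Theorem 77]{thesis}. Bouette, Luzzi and Bloch~\cite{blb} quantified the effect for AWGN channels with an upper and a lower bound.

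Most of the work in~\cite{blb} lies in the lower bound. A random binary phase-shift keying (BPSK) codebook is drawn for each key. Covertness comes from a channel resolvability theorem and a sixth-order expansion. Reliability comes from Shannon's achievability bound and a moderate deviations theorem, and a code with both properties is then selected. The secret Gaussian codebooks of~\cite{wwz} avoid resolvability, but they need a further approximation step before the key is finite, as in~\cite{blw}. Recent analyses under the stricter maximal error criterion~\cite{yu,liu} also involve expurgation and the Berry--Esseen theorem.

Our contribution is a proof that needs none of these tools. The key selects an affine map over a finite field, so the BPSK codewords are exactly uniform and pairwise independent. The receiver picks the codeword best correlated with its observation, and the correlation of the true codeword is exactly Gaussian. What remains is the one-line identity~\eqref{eq:moment}, which bounds both the probability of a false codeword and the eavesdropper's divergence.

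Several ingredients are borrowed. The silent messages are those of~\cite{tb,thesis,blb}. Bash, Goeckel and Towsley~\cite{bash} already masked BPSK codewords with a one-time pad to make the output i.i.d., though with hard decisions and without the sharp constant. Pairwise independence and its affine realization are classical~\cite{gallager,cw}. Testing codewords against pure noise follows~\cite{bloch}, and~\eqref{eq:moment} is a second-moment computation familiar from detection theory~\cite{ingster}. Our converse rearranges the argument of~\cite{wwz,blb} so that it needs neither single-letterization nor an asymptotic power estimate.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:model} states the model and the results. Sections~\ref{sec:converse} and~\ref{sec:ach} contain the entire proof of the two bounds. The Appendix closes the gap between them.

\section{Notation}
\label{sec:notation}

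Information is measured in nats. We write $P_X$ for the law of $X$, and $h$, $I$ and $D$ for differential entropy, mutual information and Kullback-Leibler divergence, whose basic properties are in~\cite{ct}. Vectors $x^n\in\mathbb R^n$ carry the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. The Gaussian law with mean $\mu$ and variance $v$ is $\mathcal N(\mu,v)$. For $Z\sim\mathcal N(0,1)$, recall that $\E[e^{xZ}]=e^{x^2/2}$ and that $\Prob[Z\le-u]\le e^{-u^2/2}$ for $u\ge0$. Asymptotic notation refers to $n\to\infty$ with $\epsilon$ and $\delta$ fixed.

\section{System Model and Main Results}
\label{sec:model}

The model is that of~\cite{blb}. The receiver and the eavesdropper both observe
\begin{equation}\label{eq:channel}
Y^n=X^n+Z^n,
\end{equation}
where the $Z_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and $\sigma>0$. The message $W$ is uniform on a set of size $M$. The key $K$ is uniform on a finite set $\mathcal K$ of any size and is hidden from the eavesdropper. The variables $W$, $K$ and $Z^n$ are independent. A code is a public pair of deterministic maps $(f,g)$, with $X^n=f(W,K)$ and $\hat W=g(Y^n,K)$. It is an $(n,M,\epsilon,\delta)$-code if
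\[
\Prob[\hat W\ne W]\le\epsilon
\quad\text{and}\quad
D(P_{Y^n}\|P_{Z^n})\le\delta .
\]
With $M^*(n,\epsilon,\delta)$ the supremum of $M$ over such codes, the covert capacity is
\[
L_{\epsilon,\delta}=\liminf_{n\to\infty}\frac{\ln M^*(n,\epsilon,\delta)}{\sqrt n}.
\]

Dividing inputs and outputs by $\sigma$ affects neither constraint, so we take $\sigma=1$. We assume throughout that $0<\epsilon<1$ and $\delta>0$. (For $\epsilon=1$, permanent silence gives $L_{1,\delta}=\infty$, the value of both bounds below.)

\begin{proposition}\label{prop:converse}
Every $(n,M,\epsilon,\delta)$-code for the channel~\eqref{eq:channel} satisfies $(1-\epsilon)\ln M\le\sqrt{n\delta}+\ln2$. Hence
\[
L_{\epsilon,\delta}\le\frac{\sqrt\delta}{1-\epsilon}.
\]
\end{proposition}

\begin{proposition}\label{prop:ach}
For all sufficiently large $n$, the channel~\eqref{eq:channel} admits an $(n,M,\epsilon,\delta)$-code with $2n$ key bits and $\ln M\ge\sqrt{n\delta/(1-\epsilon)}-3n^{1/4}\ln n$. Hence
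\[
L_{\epsilon,\delta}\ge\sqrt{\frac{\delta}{1-\epsilon}}.
\]
\end{proposition}

The two displayed bounds are Propositions~1 and~2 of~\cite{blb}. The code in~\cite{blb} also uses $O(n)$ key bits, and its remainder term is $O(n^{1/3})$. We do not try to minimize the key length or the decoding complexity.

\section{Proof of Proposition~\ref{prop:converse}}
\label{sec:converse}

Take an $(n,M,\epsilon,\delta)$-code and put $\rho=\E\|X^n\|^2/n$ and $I=I(X^n;Y^n)=h(Y^n)-\frac n2\ln(2\pi e)$. Since $\E\|Y^n\|^2=n(1+\rho)$,
\begin{align}
\delta\ge D(P_{Y^n}\|P_{Z^n})
&=-h(Y^n)+\frac n2\ln(2\pi)+\frac n2(1+\rho)\nonumber\\
&=\frac{n\rho}{2}-I.\label{eq:energy}
\end{align}
The i.i.d.\ Gaussian law maximizes entropy for a given second moment, so $I\le\frac n2\ln(1+\rho)$. Therefore
\[
\rho\ge e^{2I/n}-1\ge\frac{2I}{n}+\frac{2I^2}{n^2},
\]
and~\eqref{eq:energy} becomes $\delta\ge I^2/n$. Fano's inequality now gives
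\begin{align*}
(1-\epsilon)\ln M-\ln2&\le I(W;Y^n\mid K)\\
&\le I(W,K;Y^n)=I\le\sqrt{n\delta},
\end{align*}
which proves the proposition.

\section{Proof of Proposition~\ref{prop:ach}}
\label{sec:ach}

We analyze the code at a fixed blocklength and then choose its parameters.

\begin{lemma}\label{lem:code}
Let $P,t>0$, let $1\le m\le M\le2^n$ be integers, and put $p=m/M$. There is a code with $M$ messages and $2n$ key bits such that
\begin{align}
D(P_{Y^n}\|P_{Z^n})&\le\frac{np}{2}\,e^{P/2}(\cosh P-1),\label{eq:cov}\\
\Prob[\hat W\ne W]&\le1-p+e^{-t^2/(2nP)}\nonumber\\
&\quad+(M-1)\,e^{t-nP/2}(\cosh P)^n.\label{eq:rel}
\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{The code.} Let $\mathbb F$ be the field with $2^n$ elements, and fix a bijection $s\colon\mathbb F\to\{\pm\sqrt P\}^n$. Regard the messages as distinct elements of $\mathbb F$, and call $m$ of them \emph{active}. For a key $k=(a,b)\in\mathbb F^2$, set
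\[
f(w,k)=\begin{cases}s(aw+b)&\text{if $w$ is active},\\0&\text{otherwise}.\end{cases}
\]
The decoder returns an active $w$ that maximizes $\ip{f(w,k)}{Y^n}$. For $w\ne w'$, the map $(a,b)\mapsto(aw+b,aw'+b)$ is a bijection of $\mathbb F^2$. Under the uniform key, the active codewords are thus uniform on $\{\pm\sqrt P\}^n$ and pairwise independent.

\emph{The moment.} Let $X,X',Z$ be independent, with $X,X'$ uniform on $\{\pm\sqrt P\}$ and $Z\sim\mathcal N(0,1)$, and let $Y=X+Z$. The density of $P_Y$ with respect to $P_Z$ is
\[
r(y)=\E[e^{X'y-P/2}]=e^{-P/2}\cosh(\sqrt P\,y)\ge e^{-P/2}.
\]
We have $\E[r(Z)]=1$ and $\E[r(Z)^2]=\E[r(Y)]$. Integrating out $Z$ then gives
\begin{equation}\label{eq:moment}
\E[r(Z)^2]=\E[e^{X'Y-P/2}]=\E[e^{X'X}]=\cosh P.
\end{equation}

\emph{Covertness.} On $[e^{-P/2},\infty)$, the second derivative of $u\ln u$ is at most $e^{P/2}$. On this interval, Taylor's theorem at $u=1$ gives $u\ln u\le u-1+\frac12e^{P/2}(u-1)^2$. Taking $u=r(Z)$ and using~\eqref{eq:moment},
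\[
D(P_Y\|P_Z)=\E[r(Z)\ln r(Z)]\le\tfrac12e^{P/2}(\cosh P-1).
\]
The output law of the code is exactly $pP_Y^{\otimes n}+(1-p)P_Z^{\otimes n}$. Convexity and additivity of the divergence yield~\eqref{eq:cov}.

\emph{Reliability.} Inactive messages contribute $1-p$ to the error probability. Suppose that a given active message is sent. An error requires either that $\ip{X^n}{Y^n}\le nP-t$, or that some other active codeword $\tilde X^n$ satisfies $\ip{\tilde X^n}{Y^n}>nP-t$. Since $\ip{X^n}{Y^n}\sim\mathcal N(nP,nP)$, the first event has probability at most $e^{-t^2/(2nP)}$. For each other active message, the pairs $(\tilde X_i,Y_i)$ are i.i.d.\ copies of $(X',Y)$. By Markov's inequality and~\eqref{eq:moment},
\begin{align*}
\Prob[\ip{\tilde X^n}{Y^n}>nP-t]
&\le e^{t-nP}\big(\E[e^{X'Y}]\big)^n\\
&=e^{t-nP/2}(\cosh P)^n.
\end{align*}
The union bound gives~\eqref{eq:rel}.
\end{IEEEproof}

Now let $R=\sqrt{\delta/(1-\epsilon)}$ and choose
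\begin{equation}\label{eq:parameters}
\begin{aligned}
t&=n^{1/4}\ln n,& P&=2(R\sqrt n-t)/n,\\
M&=\lceil e^{R\sqrt n-3t}\rceil,& m&=\lceil(1-\epsilon+1/n)M\rceil.
\end{aligned}
\end{equation}
For large $n$ these values are admissible in Lemma~\ref{lem:code}, with $0<P\le2R/\sqrt n$ and $1/n\le p-(1-\epsilon)\le2/n$. Since $(\cosh P)^n\le e^{nP^2/2}\le e^{2R^2}$, the bound~\eqref{eq:rel} gives
\begin{equation}\label{eq:error}
\Prob[\hat W\ne W]\le\epsilon-\frac1n+e^{-(\ln n)^2/(4R)}+e^{2R^2-t}.
\end{equation}
Since $e^{P/2}(\cosh P-1)=P^2/2+O(P^3)$, the bound~\eqref{eq:cov} gives
\[
D(P_{Y^n}\|P_{Z^n})\le(1-\epsilon)\Big(R-\frac{t}{\sqrt n}\Big)^2+O\Big(\frac1{\sqrt n}\Big).
\]
For large $n$, the first right-hand side is below $\epsilon$ because both exponentials are $o(1/n)$. The second is below $(1-\epsilon)R^2=\delta$ because $t\to\infty$ and $t/\sqrt n\to0$. As $\ln M\ge R\sqrt n-3t$, the proposition is proved.

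\appendix[The Exact Covert Capacity]

The only first-order loss in Section~\ref{sec:ach} is the convexity step. Removing it gives the exact capacity, which to our knowledge is new. Nothing above depends on this appendix. For $R\ge0$, define
\begin{gather*}
Q_R=\epsilon\,\mathcal N(0,1)+(1-\epsilon)\,\mathcal N(\sqrt2R,1),\\
\Delta(R)=D\big(Q_R\,\|\,\mathcal N(0,1)\big).
\end{gather*}

\begin{proposition}\label{prop:exact}
For the channel~\eqref{eq:channel}, $0<\epsilon<1$ and $\delta>0$, the covert capacity $L_{\epsilon,\delta}$ is the unique $R>0$ with $\Delta(R)=\delta$.
\end{proposition}

We use the Donsker--Varadhan inequality~\cite{pw}: for probability measures $\mu,\nu$ and a measurable function $\psi$ with $\E_\mu|\psi|<\infty$ and $\E_\nu[e^\psi]<\infty$,
\begin{equation}\label{eq:dv}
D(\mu\|\nu)\ge\E_\mu[\psi]-\ln\E_\nu[e^\psi].
\end{equation}
Let $G\sim\mathcal N(0,1)$. By the central limit theorem, $G_n=(\|Z^n\|^2-n)/\sqrt{2n}$ converges to $G$ in distribution.

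\subsection{The function $\Delta$}

For $R>0$, the log-density of $Q_R$ with respect to $\mathcal N(0,1)$ is
\[
\psi_R(u)=\ln\big(\epsilon+(1-\epsilon)e^{\sqrt2Ru-R^2}\big).
\]
It is strictly increasing, Lipschitz and bounded below. For $R'>R$, inequality~\eqref{eq:dv} gives $\Delta(R')\ge\E_{Q_{R'}}[\psi_R]>\E_{Q_R}[\psi_R]=\Delta(R)$. With $\psi(u)=\sqrt2(1-\epsilon)Ru$, it gives $\Delta(R)\ge(1-\epsilon)^2R^2$. Finally, $\Delta(0)=0$ and $\Delta$ is continuous by dominated convergence. Hence $\Delta(R)=\delta$ has a unique solution $R^*>0$.

\subsection{Achievability}

Fix $0<R<R^*$ and use the code of Lemma~\ref{lem:code} with the parameters~\eqref{eq:parameters} for this $R$. The bound~\eqref{eq:error} holds for every fixed $R>0$, so the error probability is below $\epsilon$ for large $n$. The divergence equals $\E[V_n\ln V_n]$, where
\[
V_n=1-p+p\Lambda_n,\qquad\Lambda_n=\prod_{i=1}^nr(Z_i).
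\]
Uniformly in $x\in\mathbb R$, we have $\ln\cosh x=x^2/2-x^4/12+O(x^6)$. Thus
\[
\ln\Lambda_n=P\sqrt{\frac n2}\,G_n-\frac{P^2}{12}\sum_iZ_i^4+O\Big(P^3\sum_iZ_i^6\Big).
\]
Since $\sqrt nP\to2R$, the law of large numbers shows that $\ln\Lambda_n\to\sqrt2RG-R^2$ in distribution. As $p\to1-\epsilon$, it follows that $V_n\to e^{\psi_R(G)}$ in distribution. By~\eqref{eq:moment}, $\E[\Lambda_n^2]\le e^{2R^2}$, so the variables $V_n\ln V_n$ are uniformly integrable. The divergence therefore tends to $\Delta(R)<\delta$. Hence $L_{\epsilon,\delta}\ge R$ for every $R<R^*$.

\subsection{Converse}

Let $R,\eta>0$, and suppose that $(n,M,\epsilon,\delta)$-codes with $\ln M\ge(R+2\eta)\sqrt n$ exist for infinitely many $n$. Limits are taken along these $n$. It suffices to show that $\Delta(R)\le\delta$. By~\eqref{eq:energy} and $I\le\sqrt{n\delta}$,
\begin{equation}\label{eq:cross}
\E[\ip{X^n}{Z^n}^2]=n\rho\le2\sqrt{n\delta}+2\delta=o(n).
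\end{equation}

We first show that the low-energy event $\mathcal B=\{\|X^n\|^2\le2R\sqrt n\}$ has probability at most $\epsilon+o(1)$. The log-likelihood ratio of the transmitted codeword against pure noise is $J=\|X^n\|^2/2+\ip{X^n}{Z^n}$. A decoder fed with pure noise is correct with probability $1/M$. A change of measure, as in~\cite{vh}, therefore gives
\[
\Prob[\hat W=W,\ J\le(R+\eta)\sqrt n]\le\frac{e^{(R+\eta)\sqrt n}}{M}\le e^{-\eta\sqrt n}.
\]
On $\mathcal B$, the event $J>(R+\eta)\sqrt n$ forces $\ip{X^n}{Z^n}>\eta\sqrt n$, which has probability $o(1)$ by~\eqref{eq:cross}. Hence $\Prob[\mathcal B]\le\epsilon+o(1)$.

Next, let the eavesdropper measure the received energy, as in~\cite{bash}:
\[
T_n=\frac{\|Y^n\|^2-n}{\sqrt{2n}}=G_n+\frac{\|X^n\|^2}{\sqrt{2n}}+\sqrt{\frac2n}\,\ip{X^n}{Z^n}.
\]
The middle term is nonnegative and exceeds $\sqrt2R$ outside $\mathcal B$. The last term tends to zero in $L^2$ by~\eqref{eq:cross}, and $G_n$ is independent of $\mathcal B$. For $c>0$, the function $\psi=\min\{\psi_R,c\}$ is bounded, nondecreasing and Lipschitz. Consequently,
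\begin{align*}
\E[\psi(T_n)]
&\ge\Prob[\mathcal B]\,\E[\psi(G_n)]\\
&\quad+(1-\Prob[\mathcal B])\,\E[\psi(G_n+\sqrt2R)]-o(1)\\
&\ge\E_{Q_R}[\psi]-o(1).
\end{align*}
Moreover, $\E[e^{\psi(G_n)}]\to\E[e^{\psi(G)}]\le1$. Applying~\eqref{eq:dv} to $P_{Y^n}$ and $P_{Z^n}$ gives
\[
\delta\ge\E[\psi(T_n)]-\ln\E[e^{\psi(G_n)}]\ge\E_{Q_R}[\psi]-o(1).
\]
Letting $n\to\infty$ and then $c\to\infty$ yields $\delta\ge\Delta(R)$. Thus $L_{\epsilon,\delta}\le R^*$, which completes the proof of Proposition~\ref{prop:exact}.

\end{document}
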